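\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Restart schedules of randomized surrounding methods\\ for solving ill-posed linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized surrounding method solves a linear system by averaging successive random reflections of a starting point. Restarting from the average is known to make it faster. We show that for ill-posed systems, restarting decides whether it converges at all. For periodic interpolation with eigenvalues decaying like $j^{-\alpha}$, the mean square error without restarts tends to $2-2^{1-1/\alpha}$ times its initial value, from every starting point. With restarts, the method converges for every consistent system in Hilbert space if and only if the ratios of consecutive restart times are bounded. This follows from a necessary and sufficient condition for arbitrary restart numbers and convex weights, which also covers the randomized Kaczmarz method with variable relaxation.
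\end{abstract}

\section{Introduction}

We study consistent linear equations
\begin{equation}\label{axb}
Ax=b,\qquad A\in\mathbb{R}^{m\times n},
\end{equation}
of full column rank, together with their limits in Hilbert space. When \eqref{axb} discretizes an ill-posed problem, as in interpolation or tomography, the scaled condition number $\kappa=\|A\|_F/\sigma_{\min}$ grows without bound as the mesh is refined.

The method of Kaczmarz \cite{K} projects onto one hyperplane at a time, and its randomized version halves the error in $O(\kappa^2)$ steps \cite{SV}. Averages of reflections go back to Cimmino \cite{C}. In the surrounding method of Steinerberger \cite{St}, a point is reflected successively in random hyperplanes, and the mean of the first $q$ points has relative mean square error $O(\kappa^2/q)$. He also suggested restarting from the mean. Yin, Li and Zheng \cite{YLZ} proved linear convergence of the restarted randomized surrounding (RRS) method. They proposed convex weights and variable restart numbers, and left their study open. Cyclic, block and least squares versions are analyzed in \cite{Sh1,Sh2}, and a Douglas--Rachford version in \cite{HSX}. These error bounds all depend on a condition number. In the bounds for the surrounding method, restarting improves only the dependence on the accuracy.

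In Hilbert space, Kwapie\'n and Mycielski \cite{KM} proved strong convergence of the Kaczmarz method for independent, identically distributed rows. For constant step sizes, rates are known in norm under smoothness assumptions \cite{BBG}, and in a weak sense \cite{GLZ}. For variable relaxation there are sufficient conditions for deterministic row sequences \cite{SS}, and a necessary and sufficient condition for noisy data \cite{LZ}. We know of no such theory for averages of reflections.

We ask \emph{whether the surrounding method needs restarts in order to converge when no condition number is available, and if so, which restart schedules work.} The answer has three parts.
\begin{itemize}
\item Restarts are needed. On standard interpolation problems the unrestarted error stalls at an explicit fraction of the initial error (Theorem \ref{stall}). On their discretizations the stall lasts for all $1\ll q\ll\kappa^2$, whereas RRS reaches any fixed accuracy in a number of reflections independent of the mesh (Example 3).
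\item With equal weights and restart numbers $q_k$, RRS converges for every system exactly when $q_{k+1}=O(q_1+\dots+q_k)$. Thus $q_k=2^k$ works and $q_k=(k+1)!$ does not (Corollary \ref{cor}).
\item For arbitrary weights, the explicit condition \eqref{C} is necessary and sufficient. When it fails, there are systems on which the entire run removes an arbitrarily small fraction of the error (Theorems \ref{suff} and \ref{nec}).
\end{itemize}

Two ideas are borrowed. Velikanov, Kuznedelev and Yarotsky \cite{VKY} showed that the second moments of stochastic gradient descent obey a closed recursion in translation invariant models, and studied it through generating functions. Their power law asymptotics require a strictly stable step size, while reflections lie on the stability boundary. There the recursion becomes the trap model of Bouchaud \cite{B}, and the stall is a form of the aging known in that model.

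Section 2 describes the method and the condition on the schedule. Section 3 proves that the condition is sufficient and necessary. Section 4 solves the interpolation examples, and Section 5 concludes.

\section{The restarted method with a general schedule}

Let $\HH$ be a real separable Hilbert space of dimension at least two. A \emph{system} consists of a solution $x_*\in\HH$ and a random unit vector $a$, which defines the equation $\langle a,x\rangle=b$ with $b=\langle a,x_*\rangle$. Put
\[
H=I-2a\otimes a,\qquad M=\E\,a\otimes a,\qquad \LL=\E H=I-2M .
\]
We assume that $M$ is injective, so that the solution is unique. Since $\operatorname{tr}M=1$, the operator $M$ has an orthonormal eigenbasis and $\|M\|<1$. The setting of \cite{YLZ} is the case where $a=a_i/\|a_i\|$ with probability $\|a_i\|^2/\|A\|_F^2$, the $a_i^T$ being the rows of $A$. Then $M=A^TA/\|A\|_F^2$.

A \emph{schedule} is a deterministic choice, for each $k\ge1$, of a restart number $q_k\ge2$ and weights $\omega_k^{(0)},\dots,\omega_k^{(q_k-1)}\ge0$ with sum one.

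\begin{algorithm}[H]
\caption{RRS with a general schedule}
\begin{algorithmic}[1]
\Require a system, a schedule and a starting point $x_0$
\For{$k=1,2,\dots$}
\State $y_k^{(0)}=x_{k-1}$
\For{$i=1,\dots,q_k-1$}
\State Draw an independent copy of $(a,b)$
\State $y_k^{(i)}=y_k^{(i-1)}+2\big(b-\langle a,y_k^{(i-1)}\rangle\big)a$
\EndFor
\State $x_k=\sum_i\omega_k^{(i)}y_k^{(i)}$
\EndFor
\end{algorithmic}
\end{algorithm}

We regard the weights as probabilities. Let $J_k,J_k'$, $k\ge1$, be independent indices, also independent of the rows, with $\PP(J_k=i)=\PP(J_k'=i)=\omega_k^{(i)}$. Write $i\wedge j=\min\{i,j\}$. For integers $s\ge1$ define
\begin{equation}\label{g}
g_k(s)=\tfrac12\,\E|J_k\wedge s-J_k'\wedge s|
=\sum_{i<j}\omega_k^{(i)}\omega_k^{(j)}(j\wedge s-i\wedge s),
\end{equation}
\[
S_k(s)=\sum_{r\le k}\E(J_r\wedge s),\qquad G_k(s)=\sum_{r\le k}g_r(s).
\]
With each cycle cut off after $s$ steps, $S_k$ is the mean number of reflections undergone by the averaged points, and $G_k$ measures the spread of that number. Both are nondecreasing in $k$ and $s$, and bounded in $s$ for fixed $k$. Moreover $G_k\le S_k$, the ratio $S_k(s)/s$ is nonincreasing in $s$, and $S_k(1)=\sum_{r\le k}(1-\omega_r^{(0)})$.

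We call the schedule \emph{admissible} if
\begin{equation}\label{C}
\sum_{k=1}^\infty\big(1-\omega_k^{(0)}\big)=\infty
\qquad\text{and}\qquad
\liminf_{k,s\to\infty}\frac{G_k(s)}{\min\{s,S_k(s)\}}>0 .
\end{equation}
The second condition means that there are $c\in(0,1]$ and $k_*$ with
\begin{equation}\label{Cc}
G_k(s)\ge c\min\{s,S_k(s)\}\qquad\text{for all }k,s\ge k_* .
\end{equation}

\section{Convergence analysis}

In the lemmas and proofs we translate so that $x_*=0$. Each reflection is then an independent copy of the orthogonal map $H$. Put
\[
D_k=\E\|x_{k-1}\|^2-\E\|x_k\|^2,\qquad
\phi_s(v)=\langle v,\min\{1,sM\}v\rangle,\qquad
\theta=\min\{\tfrac12,1-\|M\|\},
\]
where the minimum in $\phi_s$ is applied to the eigenvalues of $M$. The first lemma controls the components of the error with eigenvalue at least of order $1/s$.

\begin{lemma}\label{fast}
The sequence $\|x_k\|$ is nonincreasing, and
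\begin{equation}\label{D}
D_k=\sum_i\omega_k^{(i)}\E\|y_k^{(i)}-x_k\|^2
\ge2\theta\sum_{i<j}\omega_k^{(i)}\omega_k^{(j)}\,\E\phi_{j-i}(y_k^{(i)}).
\end{equation}
Furthermore, for every $s\ge1$,
\begin{equation}\label{F}
\frac{g_k(s)}{s}\,\E\phi_s(x_k)\le\frac{2}{\theta}D_k .
\end{equation}
\end{lemma}

\begin{proof}
We omit the subscript $k$ on $\omega$ and $y$. Every $y^{(i)}$ has norm $\|x_{k-1}\|$, so
\[
\|x_{k-1}\|^2-\|x_k\|^2=\sum_i\omega^{(i)}\|y^{(i)}-x_k\|^2
=2\sum_{i<j}\omega^{(i)}\omega^{(j)}\langle y^{(i)},y^{(i)}-y^{(j)}\rangle .
\]
The last inner product has the same expectation as $\langle y^{(i)},(I-\LL^{j-i})y^{(i)}\rangle$. Let $\lambda$ be an eigenvalue of $M$ and $d\ge1$ an integer. Then $1-(1-2\lambda)^d$ is at least $1-e^{-2d\lambda}$ if $\lambda\le1/2$, and at least $2(1-\lambda)$ otherwise. In both cases it is at least $\theta\min\{1,d\lambda\}$. This proves \eqref{D}.

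By concavity, $\phi_{j-i}\ge s^{-1}(j\wedge s-i\wedge s)\phi_s$. Set
\[
\pi_i=s^{-1}\omega^{(i)}\sum_{j>i}\omega^{(j)}(j\wedge s-i\wedge s).
\]
Then $\pi_i\le\omega^{(i)}$ and $\sum_i\pi_i=g_k(s)/s$, and \eqref{D} gives $\sum_i\pi_i\E\phi_s(y^{(i)})\le D_k/(2\theta)$. Multiply the inequality $\phi_s(x_k)\le2\phi_s(y^{(i)})+2\|y^{(i)}-x_k\|^2$ by $\pi_i$, sum over $i$ and take expectations. The left side of \eqref{F} is then at most $D_k/\theta+2D_k\le2D_k/\theta$.
\end{proof}

The remaining components are controlled by the decrease in later cycles. If $0<2\lambda s\le1$, then $(1-2\lambda)^J\ge1-(J\wedge s)/s$. Hence, for every set $I\subset\{1,\dots,k\}$,
\begin{equation}\label{mean}
\prod_{r\in I}\E(1-2\lambda)^{J_r}\ge1-S_k(s)/s .
\end{equation}

\begin{lemma}\label{slow}
Let the schedule be admissible. If $k,\sigma\ge k_*$ and $S_k(\sigma)\le c\sigma/4$, then
\[
\E\|x_k\|^2\le4\,\E\phi_\sigma(x_k)+\frac{256}{\theta c}\sum_{r>k}D_r .
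\]
\end{lemma}

\begin{proof}
The eigenvalues greater than $1/(4\sigma)$ contribute at most $4\E\phi_\sigma(x_k)$ to $\E\|x_k\|^2$. Let $v$ be a vector of the eigenbasis with eigenvalue $\lambda\le1/(4\sigma)$, and put $s=\lfloor1/(4\lambda)\rfloor$. Then
\[
s\ge\sigma,\qquad \tfrac18\le s\lambda\le\tfrac14,\qquad S_k(s)\le cs/4 .
\]
Let $K$ be the first index with $S_K(s)\ge s/2$. It exists by the first part of \eqref{C}, and $K>k$. For $k<r\le K$ and $i<s$,
\[
\E\big[\langle v,y_r^{(i)}\rangle\,\big|\,x_k\big]
=(1-2\lambda)^i\Big(\prod_{k<r'<r}\E(1-2\lambda)^{J_{r'}}\Big)\langle v,x_k\rangle .
\]
The power is at least $1-2\lambda s\ge1/2$, and the product is at least $1/2$ by \eqref{mean}. Jensen's inequality gives $\E\langle v,y_r^{(i)}\rangle^2\ge\frac1{16}\E\langle v,x_k\rangle^2$.

Expand the right side of \eqref{D} in the eigenbasis, and sum over the cycles $k<r\le K$. We have $\min\{1,(j-i)\lambda\}\ge\lambda(j\wedge s-i\wedge s)$, and this lower bound vanishes for $i\ge s$. By \eqref{g}, the terms belonging to $v$ add up to at least
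\[
\frac{2\theta\lambda}{16}\big(G_K(s)-G_k(s)\big)\E\langle v,x_k\rangle^2 .
\]
By \eqref{Cc}, $G_K(s)-G_k(s)\ge cs/2-cs/4$. So these terms add up to at least $\frac{\theta c}{256}\E\langle v,x_k\rangle^2$. All terms of the expansion are nonnegative, and summing over $v$ completes the proof.
\end{proof}

\begin{theorem}\label{suff}
If the schedule is admissible, then for every system and every $x_0$ we have $\|x_k-x_*\|\to0$ almost surely and in mean square.
\end{theorem}

\begin{proof}
Fix $k_0\ge k_*$ and put $\Delta=\sum_{r>k_0}D_r$. For $K>k_0$, let $\sigma$ be the least positive integer with $S_K(\sigma)\le c\sigma/4$. Since $\sigma\ge4S_K(1)/c$, it tends to infinity with $K$. Choose $K$ so large that $\sigma\ge\max\{2,k_*\}$ and $G_{k_0}(\sigma)\le c^2\sigma/16$.

By minimality, $S_K(\sigma)\ge S_K(\sigma-1)>c\sigma/8$. Thus \eqref{Cc} gives $G_K(\sigma)\ge c^2\sigma/8$, and
\[
\sum_{k_0<k\le K}\frac{g_k(\sigma)}{\sigma}\ge\frac{c^2}{16}.
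\]
Summing \eqref{F}, we find $k\in(k_0,K]$ with $\E\phi_\sigma(x_k)\le32\Delta/(\theta c^2)$. Lemma \ref{slow} applies to this $k$, because $S_k(\sigma)\le S_K(\sigma)$. Therefore
\[
\lim_{r\to\infty}\E\|x_r\|^2\le\E\|x_k\|^2\le\frac{384}{\theta c^2}\,\Delta .
\]
As $\sum_rD_r\le\|x_0\|^2$, we have $\Delta\to0$ when $k_0\to\infty$. This proves convergence in mean square. Almost sure convergence follows because $\|x_k\|$ is monotone.
\end{proof}

For the converse we use systems whose second moments can be followed exactly. Call a system \emph{flat} if $\HH$ is an orthogonal sum of subspaces $\HH_\ell$, $\ell\ge1$, of finite dimensions $d_\ell\ge2$, whose projections $\Pi_\ell$ satisfy
\[
M=\sum_\ell\lambda_\ell\Pi_\ell,\qquad
\|\Pi_\ell a\|^2=p_\ell:=d_\ell\lambda_\ell\quad\text{almost surely}.
\]
The main example is \emph{periodic interpolation}. Here $\HH=\ell^2$, the numbers $\mu_j>0$ satisfy $2\sum_j\mu_j=1$, and
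\begin{equation}\label{trig}
a=a(\xi)=\big(\sqrt{2\mu_j}\cos2\pi j\xi,\ \sqrt{2\mu_j}\sin2\pi j\xi\big)_{j\ge1},
\qquad \xi\text{ uniform on }[0,1).
\end{equation}
An equation prescribes the value at $\xi$ of the periodic function $\langle a(\cdot),x\rangle$. The pairs of coordinates make this system flat, with eigenvalues $\mu_j$. By repeating values of $\mu_j$ and merging the corresponding pairs, we obtain any even dimensions $d_\ell$ and any positive $p_\ell$ with sum one.

\begin{lemma}\label{flat}
In a flat system, let $y,y'\in\HH$ and $u_\ell=\langle\Pi_\ell y,y'\rangle$. Then
\begin{align}
\E\langle\Pi_\ell Hy,Hy'\rangle&=(1-4\lambda_\ell)u_\ell+4p_\ell\sum_j\lambda_ju_j,\label{both}\\
\E\langle\Pi_\ell Hy,y'\rangle&=(1-2\lambda_\ell)u_\ell .\label{one}
\end{align}
\end{lemma}

\begin{proof}
Substitute $Hy=y-2\langle a,y\rangle a$. Each cross term has expectation $-2\lambda_\ell u_\ell$. The remaining term in \eqref{both} is $4\E\big[\|\Pi_\ell a\|^2\langle a,y\rangle\langle a,y'\rangle\big]=4p_\ell\langle y,My'\rangle$.
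\end{proof}

Let $Q_k^{(i)}$ be the product of the first $i$ reflections of cycle $k$. Since $x_k=\sum_i\omega_k^{(i)}Q_k^{(i)}x_{k-1}$,
\begin{equation}\label{two}
\E\|x_k\|^2=\E\big\langle Q_k^{(J_k)}\cdots Q_1^{(J_1)}x_0,\ Q_k^{(J_k')}\cdots Q_1^{(J_1')}x_0\big\rangle .
\end{equation}
Cycle $r$ begins with $J_r\wedge J_r'$ \emph{common steps}, which reflect both vectors in \eqref{two}. It continues with $|J_r-J_r'|$ \emph{single steps}, which reflect only one of them. List the steps of all cycles in order. Let $B(R)$ be the number of single steps before the $R$th common step, with $B(R)=\infty$ if there is no such step.

\begin{lemma}\label{few}
Suppose that the series in \eqref{C} diverges and the lower limit is zero. For every $\eps\in(0,1/2)$ there are arbitrarily large $R$ with $\PP(B(R)>\eps R)\le\eps$.
\end{lemma}

\begin{proof}
Put $\nu=\min\{s,S_k(s)\}$ and $R=\lfloor\nu/2\rfloor$. Let $k,s\to\infty$ along a sequence with $G_k(s)/\nu\to0$. Then $\nu\to\infty$, because $S_k(s)\ge S_k(1)$. Define
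\[
Y=\sum_{r\le k}J_r\wedge s,\qquad Y'=\sum_{r\le k}J_r'\wedge s,\qquad
Z=\sum_{r\le k}|J_r\wedge s-J_r'\wedge s| .
\]
We have $\E Y\ge\nu$ and $\E|Y-\E Y|\le\E|Y-Y'|\le\E Z=2G_k(s)$. By Markov's inequality, the event $\{Y\ge3\nu/4,\ Z\le\eps R\}$ has probability tending to one.

On this event the first $k$ cycles contain at least $Y-Z\ge R$ common steps. Consider a cycle $r$ with single steps before the $R$th common step. It has $r\le k$ and $J_r\wedge J_r'<R\le s/2$. Its larger index is less than $s$, since otherwise $Z>s-R\ge R$. So all its single steps are counted in $Z$, and $B(R)\le Z\le\eps R$.
\end{proof}

\begin{theorem}\label{nec}
If the schedule is not admissible, then for every $\delta\in(0,1)$ there are a system of the form \eqref{trig} and a point $x_0\ne x_*$ such that
\[
\E\|x_k-x_*\|^2\ge(1-\delta)\|x_0-x_*\|^2\qquad\text{for all }k .
\]
\end{theorem}

\begin{proof}
Suppose first that the series in \eqref{C} converges. Since $\E(J_r\wedge s)/s\le1-\omega_r^{(0)}$, dominated convergence gives an $s$ with $\sup_kS_k(s)/s\le\delta/2$. In any system \eqref{trig}, let $x_0$ be a unit eigenvector with eigenvalue at most $1/(2s)$. Then \eqref{mean} gives $\E\langle x_0,x_k\rangle\ge1-\delta/2$, which suffices.

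Otherwise Lemma \ref{few} applies. Put $\eps_\ell=\delta\,8^{-\ell}/2$. Choose successively integers $R_\ell$ and even integers $2\le d_1<d_2<\cdots$ such that
\begin{equation}\label{choice}
\PP\big(B(R_\ell)>\eps_\ell^2R_\ell\big)\le\eps_\ell^2,\qquad
\eps_\ell R_\ell\le d_\ell\le2\eps_\ell R_\ell .
\end{equation}
Take the system \eqref{trig} with these dimensions and $p_\ell=2^{-\ell}$. The eigenvalues $\lambda_\ell=2^{-\ell}/d_\ell$ decrease and are at most $1/4$. Let $x_0\in\HH_1$ be a unit vector.

Let $(X_t)$ be the Markov chain on $\{1,2,\dots\}$, independent of the indices $J_r,J_r'$, with $X_0=1$ and transition probabilities
\[
P(i,j)=(1-4\lambda_i)\mathbf 1_{i=j}+4\lambda_ip_j .
\]
A particle makes one move of this chain at each common step. At each single step it stays at its position $\ell$ and is killed with probability $2\lambda_\ell$. Given the indices, the probabilities that it is alive and at $\ell$ obey \eqref{both} at common steps and \eqref{one} at single steps. By \eqref{two}, $\E\|x_k\|^2$ is therefore the probability that the particle survives $k$ cycles. It remains to show that it is ever killed with probability at most $\delta$.

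Let $\tau_\ell=\min\{t:X_t\ge\ell\}$, so that $\tau_1=0$ and $\tau_\ell\to\infty$. From any position at most $\ell$, the chain moves above $\ell$ with probability at least $4\lambda_\ell2^{-\ell}$. Hence
\begin{equation}\label{tau}
\E\tau_{\ell+1}\le4^{\ell-1}d_\ell .
\end{equation}
Next, $\sum_id_iP(i,j)=d_j$, and so $P^t(i,j)\le d_j/d_i$ for all $t$. It follows that $\sum_jP^t(i,j)\lambda_j\le1/d_i$. The Markov property at $\tau_\ell$ now gives
\begin{equation}\label{cold}
\E\big[\lambda_{X_t}\mathbf 1_{\tau_\ell\le t}\big]\le1/d_\ell\qquad\text{for all }t .
\end{equation}

Say that a single step is in stage $\ell$ if the number $t$ of common steps before it satisfies $\tau_\ell\le t<\tau_{\ell+1}$. Unless $\tau_{\ell+1}>R_\ell$, all such steps have $t<R_\ell$. Unless $B(R_\ell)>\eps_\ell^2R_\ell$, there are at most $\eps_\ell^2R_\ell$ single steps with $t<R_\ell$. Given the indices, \eqref{cold} shows that each of these kills the particle in stage $\ell$ with probability at most $2/d_\ell$. By \eqref{choice} and \eqref{tau}, the probability of being killed in stage $\ell$ is at most
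\[
\frac{4^{\ell-1}d_\ell}{R_\ell}+\eps_\ell^2+\frac{2\eps_\ell^2R_\ell}{d_\ell}
\le(2\cdot4^{\ell-1}+3)\eps_\ell\le\delta\,2^{-\ell}.
\]
The sum over $\ell$ is at most $\delta$.
\end{proof}

Admissibility takes a simple form for the usual schedules.

\begin{corollary}\label{cor}
In each case below, the method converges in mean square for every system and every starting point if and only if the stated condition holds.
\begin{enumerate}
\item[(i)] Equal weights $\omega_k^{(i)}=1/q_k$, with restart times $T_k=q_1+\dots+q_k$:
\[
\sup_kT_{k+1}/T_k<\infty .
\]
\item[(ii)] The Kaczmarz iteration $x_k=x_{k-1}+\beta_k(b-\langle a,x_{k-1}\rangle)a$ with $0\le\beta_k\le2$:
\[
\sum_k\beta_k=\infty\qquad\text{and}\qquad
\liminf_{k\to\infty}\frac{\sum_{r\le k}\beta_r(2-\beta_r)}{\sum_{r\le k}\beta_r}>0 .
\]
\item[(iii)] Any restart numbers and weights with $\inf_k\omega_k^{(0)}>0$:
\[
\sum_k(1-\omega_k^{(0)})=\infty .
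\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The series in \eqref{C} diverges. Here $g_r(s)=\sum_{t\le s\wedge q_r}(t/q_r)(1-t/q_r)$. This is at most $\min\{q_r,s^2/q_r\}$, and for $s\ge q_r$ it equals $(q_r^2-1)/(6q_r)\ge q_r/8$.

Suppose that $T_{r+1}\le CT_r$ for all $r$. Given $k$ and $s\ge q_1$, let $r\le k$ be maximal with $q_1,\dots,q_r\le s$. Then $G_k(s)\ge T_r/8$. If $r=k$, then $S_k(s)\le T_r$. If $r<k$, then $s<q_{r+1}\le CT_r$. So \eqref{Cc} holds with $c=1/(8C)$.

Conversely, let $q_k/T_{k-1}\to\infty$ along a subsequence, and take $s=\lceil\sqrt{q_kT_{k-1}}\,\rceil$. Eventually $s<q_k$, so $S_k(s)\ge\E(J_k\wedge s)\ge s/2$. But $G_k(s)\le T_{k-1}+s^2/q_k\le5T_{k-1}=o(s)$.

(ii) This is the schedule with $q_k=2$ and $\omega_k^{(1)}=\beta_k/2$. For all $s$ we have $\E(J_k\wedge s)=\beta_k/2$ and $g_k(s)=\beta_k(2-\beta_k)/4$.

(iii) The terms with $i=0$ in \eqref{g} give $g_k(s)\ge\omega_k^{(0)}\E(J_k\wedge s)$.
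\end{proof}

For a fixed matrix, $\sum_k\beta_k(2-\beta_k)=\infty$ suffices in (ii), since step $k$ multiplies the mean square error by at most $1-\beta_k(2-\beta_k)/\kappa^2$. In Hilbert space every sequence $\beta_k\to2$ fails on some system, however slow the approach. Part (iii) covers the Douglas--Rachford weights of \cite{HSX}. It also repairs every schedule that fails in (i): restart from the midpoint of the average and the previous starting point.

\section{Exactly solvable examples}

We now compare the methods with and without restarts on flat systems. The comparison is analytic and uses no numerical experiments. Let $y^{(0)}=x_0,y^{(1)},\dots$ be a single sequence of reflections, with $x_0\ne x_*$. Define the relative error of the unrestarted method and the effective dimension of the system by
\[
\mathrm{ERR}_q=\frac{\E\|\bar y_q-x_*\|^2}{\|x_0-x_*\|^2},\qquad
\bar y_q=\frac1q\sum_{i<q}y^{(i)},\qquad
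\NN(\eps)=\sum_\ell\frac{p_\ell}{\lambda_\ell+\eps}.
\]
We use the continuity theorem for Laplace transforms \cite[XIII.1, Theorem 2a]{F}: if the transforms of positive measures on $[0,\infty)$ converge at every $t>0$ to the finite transform of a measure, then the distribution functions converge at every continuity point of the limit.

\begin{theorem}\label{stall}
In a flat system, $\mathrm{ERR}_q$ has a limit if and only if $\vartheta=\lim_{\eps\to0}\NN(2\eps)/\NN(\eps)$ exists. In that case, whatever the starting point,
\[
\lim_{q\to\infty}\mathrm{ERR}_q=2(1-\vartheta).
\]
\end{theorem}

\begin{proof}
Let $\|x_0\|=1$ and $u_\ell(i)=\E\|\Pi_\ell y^{(i)}\|^2$. By \eqref{one},
\[
q^2\,\mathrm{ERR}_q=\sum_{j<q}c_j,\qquad
c_j=2\sum_{i\le j}\sum_\ell u_\ell(i)(1-2\lambda_\ell)^{j-i}-1 .
\]
Since $d_\ell\ge2$, we have $\lambda_\ell\le1/2$ and hence $c_j\ge1$. For $0<\eps\le1$ put
\[
U_\ell=\sum_{i\ge0}\frac{u_\ell(i)}{(1+\eps)^{i+1}},\qquad
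h=\sum_\ell\lambda_\ell U_\ell,\qquad
\eta=\sum_\ell\frac{\eps\,u_\ell(0)}{\eps+4\lambda_\ell}.
\]
The recursion \eqref{both} gives $U_\ell=(u_\ell(0)+4p_\ell h)/(\eps+4\lambda_\ell)$. Reflections preserve the norm, so $\sum_\ell U_\ell=1/\eps$. Consequently $\eps h\,\NN(\eps/4)=1-\eta$. Also
\[
\sum_{j\ge0}\frac{c_j}{(1+\eps)^{j+1}}=2(1+\eps)\sum_\ell\frac{U_\ell}{\eps+2\lambda_\ell}-\frac1\eps,
\]
and, by partial fractions,
\[
\sum_\ell\frac{4p_\ell}{(\eps+4\lambda_\ell)(\eps+2\lambda_\ell)}=\frac2\eps\big(\NN(\eps/4)-\NN(\eps/2)\big).
\]
The terms containing $u_\ell(0)$ contribute at most $\eta/\eps^2$ to $\sum_\ell U_\ell/(\eps+2\lambda_\ell)$. Altogether,
\begin{equation}\label{gf}
\eps^2\sum_{j\ge0}\frac{c_j}{(1+\eps)^{j+1}}
=4\Big(1-\frac{\NN(\eps/2)}{\NN(\eps/4)}\Big)+O(\eps+\eta),
\end{equation}
with an absolute constant. By dominated convergence, $\eta\to0$ as $\eps\to0$.

Suppose that $\vartheta$ exists. Consider the measure with mass $c_j/q^2$ at $(j+1)/q$ for each $j\ge0$. Its mass on $[0,1]$ is $\mathrm{ERR}_q$. By \eqref{gf} with $1+\eps=e^{t/q}$, its Laplace transform tends to $4(1-\vartheta)/t^2$, which is the transform of $4(1-\vartheta)x\,dx$. Hence $\mathrm{ERR}_q\to2(1-\vartheta)$.

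Conversely, if $\mathrm{ERR}_q$ has a limit, summation by parts shows that the left side of \eqref{gf} tends to twice that limit. So $\vartheta$ exists.
\end{proof}

The residual does not reveal a stall. For any system, with $x_*=0$,
\[
\E\langle\bar y_q,M\bar y_q\rangle
=\frac1{q^2}\sum_{i<q}\E\big\langle y^{(i)},(I-M-\LL^{q-i})y^{(i)}\big\rangle
\le\frac{\|x_0\|^2}{q}.
\]
The equality uses $2M(\LL+\dots+\LL^{d-1})=\LL-\LL^d$. The inequality holds because $\lambda+(1-2\lambda)^d\ge0$ for $0\le\lambda\le1$ and $d\ge1$.

\medskip
\noindent{\bf Example 1.} In \eqref{trig}, let $\mu_j\sim Cj^{-\alpha}$ with $\alpha>1$. Comparison with an integral gives
\[
\NN(\eps)\sim2\,(C/\eps)^{1/\alpha}\int_0^\infty\frac{dx}{1+x^\alpha}.
\]
Thus $\vartheta=2^{-1/\alpha}$, and
\begin{equation}\label{law}
\lim_{q\to\infty}\mathrm{ERR}_q=2-2^{1-1/\alpha}>0 .
\end{equation}
If $\mu_j$ is proportional to $j^{-2}$, then $\|x\|$ is a multiple of the $L^2$ norm of the derivative of $\langle a(\cdot),x\rangle$. The task is then to recover a derivative from point values. The unrestarted method retains the fraction $2-\sqrt2\approx0.586$ of the initial squared error, however smooth the solution is. RRS with any fixed restart number converges, by Corollary \ref{cor}.

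\medskip
\noindent{\bf Example 2.} If $\mu_j\sim Ce^{-\alpha j}$ with $\alpha>0$, then $\NN(\eps)\sim(2/\alpha)\log(1/\eps)$, so $\vartheta=1$ and $\mathrm{ERR}_q\to0$. The unrestarted method therefore converges on this severely ill-posed problem, although it fails on the mildly ill-posed problems of Example 1.

\medskip
\noindent{\bf Example 3.} Take $\mu_j$ as in Example 1. Let the rows of $A_N\in\mathbb{R}^{(2N+1)\times2N}$ be the first $2N$ coordinates of $a(i/(2N+1))$, $0\le i\le2N$. Start at zero, and let the solution consist of the first $2N$ coordinates of a fixed nonzero $x_*\in\ell^2$. All rows have squared norm $Z_N=2\sum_{j\le N}\mu_j$, which increases to one, and the columns are orthogonal. So this is a flat system with eigenvalues $\mu_j/Z_N$, and $\kappa^2$ is of order $N^\alpha$.

\emph{Without restarts, \eqref{law} holds whenever $q,N\to\infty$ with $q=o(\kappa^2)$.} To see this, use \eqref{gf} with $1+\eps=e^{t/q}$. The effective dimension of the truncated system at $\eps$ is
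\[
\NN(Z_N\eps)-O(N^{1-\alpha}/\eps),
\]
and the second term is $o(\eps^{-1/\alpha})$ because $N^\alpha\eps\to\infty$. So the ratio in \eqref{gf} still tends to $2^{-1/\alpha}$. Also $\eta\to0$ by dominated convergence, since $\mu_j/Z_N\ge\mu_j$. The continuity theorem applies as before.

\emph{With an admissible schedule, the mean square error $E_N(k)$ after $k$ cycles tends to zero uniformly in $N$.} Couple the systems by rounding each sample $\xi$ down to the grid. The normalized rows converge in norm to $a(\xi)$. For fixed $k$, bounded convergence then gives $E_N(k)\to E_\infty(k)$, the error for the system \eqref{trig}. Given a tolerance, Theorem \ref{suff} supplies a $k$ for which $E_\infty(k)$ is below it, and then so is $E_N(k)$ for all large $N$. The same theorem handles the finitely many other $N$, and all these errors are nonincreasing in $k$.

\section{Conclusions}

On ill-posed systems the surrounding method can stall, and for periodic interpolation with power law spectrum the level is given by \eqref{law}. Condition \eqref{C} describes all deterministic restart numbers and convex weights that guarantee convergence on every system. With equal weights, each cycle may be at most a constant multiple of the work already done. The analysis assumes exact data and a schedule fixed in advance. Stopping rules for noisy data, and restarts chosen from the observed points, are not treated here.

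\begin{thebibliography}{99}
\bibitem{BBG} R. Berthier, F. Bach and P. Gaillard, Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model, NeurIPS 2020, arXiv:2006.08212.
\bibitem{B} J.-P. Bouchaud, Weak ergodicity breaking and aging in disordered systems, J. Phys. I France 2 (1992), 1705--1713.
\bibitem{C} G. Cimmino, Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari, La Ricerca Scientifica 1 (1938), 326--333.
\bibitem{F} W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{GLZ} X. Guo, J. Lin and D.-X. Zhou, Rates of convergence of randomized Kaczmarz algorithms in Hilbert spaces, Appl. Comput. Harmon. Anal. 61 (2022).
\bibitem{HSX} D. Han, Y. Su and J. Xie, Randomized Douglas--Rachford methods for linear systems: improved accuracy and efficiency, SIAM J. Optim. 34 (2024).
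\bibitem{K} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A 35 (1937), 355--357.
\bibitem{KM} S. Kwapie\'n and J. Mycielski, On the Kaczmarz algorithm of approximation in infinite-dimensional spaces, Studia Math. 148 (2001), 75--86.
\bibitem{LZ} J. Lin and D.-X. Zhou, Learning theory of randomized Kaczmarz algorithm, J. Mach. Learn. Res. 16 (2015), 3341--3365.
\bibitem{Sh1} C. Shao, A deterministic Kaczmarz algorithm for solving linear systems, SIAM J. Matrix Anal. Appl. 44 (2023), 212--239.
\bibitem{Sh2} C. Shao, Reflective block Kaczmarz algorithms for least squares, arXiv:2407.19226.
\bibitem{St} S. Steinerberger, Surrounding the solution of a linear system of equations from all sides, Quart. Appl. Math. 79 (2021), 419--429.
\bibitem{SV} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009), 262--278.
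\bibitem{SS} R. Szwarc and G. \'Swiderski, Kaczmarz algorithm with relaxation in Hilbert space, Studia Math. 216 (2013), 237--243.
\bibitem{VKY} M. Velikanov, D. Kuznedelev and D. Yarotsky, A view of mini-batch SGD via generating functions: conditions of convergence, phase transitions, benefit from negative momenta, ICLR 2023, arXiv:2206.11124.
\bibitem{YLZ} J.-F. Yin, N. Li and N. Zheng, Restarted randomized surrounding methods for solving large linear equations, arXiv:2205.01388.
\end{thebibliography}

\end{document}
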